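# The Cost of Regeneration for Random-Walk Samplers on a Normal Target

Claude

*Autonomous unpublished manuscript*

Adaptation through regeneration requires a sampler that regenerates often. Gilks, Roberts, and Sahu showed that a standard one-step splitting of random-walk Metropolis regenerates exponentially rarely on the $m$-dimensional standard normal target, and they suggested splitting the $n$-step kernel instead. We determine what this remedy can achieve on that target, optimizing over all atoms. For the usual isotropic sampler, the best regeneration rate has a sharp threshold with a Gumbel profile, at about $1.51\,m\log m$ steps under optimal scaling. Order $m\log m$ steps per regeneration are necessary for every state-independent schedule of normal proposals whose covariances are diagonal in a fixed basis. Nevertheless, the logarithm can be removed: a hybrid sampler that updates three randomly oriented, nonorthogonal blocks admits a splitting that costs $O(m)$ steps per regeneration. No state-independent schedule of symmetric random-walk proposals achieves a smaller order. The results concern the existence of atoms, not their computation.

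KEY WORDS: Adaptive method; Cutoff; Hybrid sampler; Minorization; Optimal scaling; Random-walk Metropolis.

## 1. INTRODUCTION

Gilks, Roberts, and Sahu (1998), hereafter GRS, showed that a Markov chain Monte Carlo sampler may be redesigned at each regeneration time without losing consistency, subject to a moment condition. How much this freedom is worth depends on how often regenerations occur. For the target $\pi=\mathrm N_m(\mathbf 0,\mathbf I_m)$, their theorem 4 shows that the splitting of Mykland, Tierney, and Yu (1995) gives the optimally scaled random-walk sampler an exponentially small regeneration rate. They remarked that it would be preferable to split the $n$-step kernel, with $n$ depending on $m$.

This raises two questions. How large must $n$ be? And how far can it be reduced by redesigning the proposals, which is the purpose of adaptation?

We answer both for the target considered by GRS. For the isotropic sampler we find the best rate at every lag, up to an error that vanishes as $m\to\infty$. The cost per regeneration is of order $m\log m$. Tuning the scale, tuning a fixed normal covariance, and changing the blocking or scan order of the coordinates all fail to reduce this order. However, a suitable sequence of noncommuting covariances reduces it to $m$, which is optimal. The same separation holds for convergence in total variation from a typical starting point. Thus even on the standard normal target, varying the proposal can beat every fixed normal proposal by an unbounded factor.

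Earlier work identifies $m$ as the relaxation time scale. Roberts, Gelman, and Gilks (1997) obtained the diffusion limit, and Andrieu, Lee, Power, and Wang (2024) proved spectral gap bounds of order $1/m$, together with mixing bounds. These results do not determine the lag at which a large atom appears. Qin and Hobert (2021) established limitations of one-step drift and minorization in high dimensions. Sahu and Zhigljavsky (2003) and Brockwell and Kadane (2005) obtained regenerations by constructing different chains.

The closest precedent for our limiting profile is the Gumbel profile of separation distance for Brownian motion on spheres (Coulibaly-Pasquier 2026). Here we must also handle the Metropolis dynamics and optimize over both components of the atom. Our bound for diagonal schedules is similar in spirit to that of Hayes and Sinclair (2007) for single-site dynamics, but a step may move any number of coordinates. That nonreversible rotation can accelerate Gaussian diffusions goes back to Hwang, Hwang-Ma, and Sheu (1993). Our example produces a rotation using only symmetric random-walk proposals.

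Section 2 defines the cost of regeneration and gives a general lower bound. Section 3 treats isotropic and diagonal proposals, Section 4 presents the example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. REGENERATION AT A LAG

### 2.1 Hybrid Samplers and Their Atoms

Throughout, $\pi=\mathrm N_m(\mathbf 0,\mathbf I_m)$. For a symmetric distribution $q$ on $\mathbb R^m$, let $P_q$ be the kernel that proposes $\mathbf y=\mathbf x+\mathbf Z$, with $\mathbf Z\sim q$, and accepts with probability $\min\{1,\pi(\mathbf y)/\pi(\mathbf x)\}$. We allow $q$ to be singular, so block updates are included.

A *schedule* is a sequence $(q_1,\dots,q_n)$ of symmetric distributions. It may be random, with arbitrary dependence among its terms, but it is drawn independently of the state. It defines the *hybrid sampler of lag $n$*,
$$H=\mathbb E[P_{q_1}\cdots P_{q_n}].$$
This is a mixture of cycles in the sense of Tierney (1994), and it preserves $\pi$.

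An *atom* for $H$ is a nonnegative function $s$ and a measure $\nu$ satisfying $H(\mathbf x,\cdot)\ge s(\mathbf x)\nu(\cdot)$ for all $\mathbf x$. The associated split chain (Nummelin 1984) has stationary regeneration rate $\pi(s)\nu(\mathbb R^m)$, which we call the *mass* of the atom. Define
$$r(H)=\sup_{(s,\nu)}\pi(s)\nu(\mathbb R^m),\qquad 
\delta(H)=\int\|H(\mathbf x,\cdot)-\pi\|_{\rm TV}\,\pi(d\mathbf x),$$
where total variation distance takes values in $[0,1]$. A transition of $H$ uses $n$ Metropolis steps, so the *cost per regeneration* is $n/r(H)$.

### 2.2 A General Lower Bound

**Theorem 1.** Every hybrid sampler of lag $n\le m/20$ satisfies
$$\max\{r(H),\,1-\delta(H)\}\le 2e^{-m/25}.$$
Consequently, for large $m$, every hybrid sampler has $n/r(H)\ge m/20$.

This elementary bound is the benchmark for the samplers that follow.

## 3. SPLITTING RANDOM-WALK SAMPLERS

### 3.1 The Isotropic Sampler

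Fix $\ell>0$. Let $P$ be the sampler with increments $\mathrm N_m(\mathbf 0,\ell^2\mathbf I_m/m)$, and put
$$g=g(\ell)=\ell^2\Phi(-\ell/2),$$
where $\Phi$ is the standard normal distribution function. The maximum of $g$ is about $.663$, attained at $\ell\approx2.38$.

**Theorem 2.** For fixed $\ell$, as $m\to\infty$,
$$\sup_{n\ge1}\left|r(P^n)-\exp\{-m e^{-gn/m}\}\right|\to0,\tag{1}$$
and
$$\inf_{n\ge 1}\frac{n}{r(P^n)}\sim\frac{m\log m}{g}.\tag{2}$$
In contrast, $\delta(P^n)\to0$ if $n\ge(\tfrac12+\varepsilon)\,m\log m/g$ for a fixed $\varepsilon>0$.

Thus at lag $n=m(\log m+t)/g$ the best rate tends to $\exp(-e^{-t})$. The familiar scaling $\ell\approx2.38$ minimizes the constant in (2), at about $1.51$. The chain has mixed by half of this lag, but no appreciable atom yet exists. The reason is that any two sets of directions of appreciable measure contain nearly antipodal pairs. An atom is therefore limited by the transition density between almost opposite points.

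### 3.2 Diagonal Schedules

Call a schedule *diagonal* if there is a nonrandom orthonormal basis in which every $q_t$ is centered normal with diagonal covariance. The variances may be random, time dependent, zero, or arbitrarily large.

This class contains every fixed normal proposal and its scale mixtures, including multivariate $t$ proposals. It contains componentwise and coordinate-block updates with diagonal normal proposals, under any state-independent scan. It also contains the families of proposals tuned by GRS (sec. 4.1).

**Theorem 3.** There is an absolute constant $m_0$ such that, for $m\ge m_0$, every hybrid sampler of lag $n$ with a diagonal schedule satisfies
$$\max\{r(H),\,1-\delta(H)\}\le\frac{300\,n}{m\log m}.$$
In particular, its cost per regeneration is at least $m\log m/300$.

No assumption on acceptance rates is needed. The proof shows that many coordinates never change sign. Because the coordinates interact through the acceptance decisions, we count these survivors with a weighted martingale.

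## 4. AN EXAMPLE WITH LINEAR COST

Let $p=\lfloor m/2\rfloor$ and $n_0=\lfloor (p/g)\log(5+2\sqrt6)\rfloor$. For a positive integer $T$, one transition of the sampler $H_T$ proceeds as follows.

1. Draw a uniformly distributed orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$. For $(\theta_1,\theta_2,\theta_3)=(0^\circ,60^\circ,120^\circ)$, let $\Pi_i$ be the orthogonal projection onto
$$\operatorname{span}\{\cos\theta_i\,\mathbf e_j+\sin\theta_i\,\mathbf e_{p+j}:1\le j\le p\}.$$
2. For $i=1,2,3$ in turn, take $n_0$ Metropolis steps with increments $\mathrm N_m(\mathbf 0,\ell^2\Pi_i/p)$.
3. Take $Tm$ steps of $P$.

The lag is at most $(3.44/g+T)m$.

**Theorem 4.** There is a constant $C$, depending only on $\ell$, such that for every fixed $T$,
$$\limsup_{m\to\infty}\delta(H_T)\le CT^{-1/2},\qquad 
\liminf_{m\to\infty}r(H_T^3)\ge1-CT^{-1/4}.$$
Hence any regeneration rate below 1 is attainable at lag $O(m)$. By Theorem 1, the least cost per regeneration over all hybrid samplers is of exact order $m$.

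The construction works by cancellation. Under $P$, the expected inner product of the current and initial states decays like $me^{-gn/m}$, which takes order $m\log m$ steps to reach the level $\sqrt m$ of independent states.

In step 2, block $i$ acts on the mean approximately as $\mathbf I-c\Pi_i$, where $c=1-(1-g/p)^{n_0}$. Since $\operatorname{tr}\Pi_i\Pi_j=p/4$ for $i\ne j$ and $\operatorname{tr}\Pi_3\Pi_2\Pi_1=-p/8$,
$$\operatorname{tr}\{(\mathbf I-c\Pi_3)(\mathbf I-c\Pi_2)(\mathbf I-c\Pi_1)\}
=m-2p+\frac p8(c-2)(c^2+8c-8).\tag{3}$$
The last factor vanishes at $c=2\sqrt6-4$, and $n_0$ is chosen to reach this value within $O(1/m)$. The inner product therefore falls to order $\sqrt m$ in linear time. Averaging over the basis leaves dependence only through this inner product and the two radii, and step 3 makes that dependence small.

## 5. DISCUSSION

On the standard normal target, multistep splitting can replace the exponential cost found by GRS with a linear cost, and no state-independent schedule of symmetric random-walk proposals does better. An adaptive scheme that searches only for a good fixed normal proposal searches a class in which every member loses a factor of order $\log m$.

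The lower bounds hold however an atom is found. The upper bounds are existence statements: retrospective splitting would still require the multistep transition density. We count Metropolis steps rather than arithmetic operations, and we have not optimized constants. The example is tuned to the normal target, and we make no claim about the asymptotic variance of its ergodic averages.

We leave open whether linear cost is attainable with a deterministic schedule, and whether Theorem 3 extends to every fixed symmetric proposal.

## APPENDIX: PROOFS

All chains start from $\mathbf X_0\sim\pi$, and $J$ denotes the law of $(\mathbf X_0,\mathbf X_n)$. Positive constants $c,C$ may change between occurrences and depend only on $\ell$. In the proof of Theorem 3 they are absolute. From Lemma A.3 onward, $m$ is assumed sufficiently large.

**Lemma A.1.** For every measurable $E\subset\mathbb R^m\times\mathbb R^m$,
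$$\max\{r(H),1-\delta(H)\}\le J(E^c)+\{(\pi\otimes\pi)(E)\}^{1/2}.$$

*Proof.* An atom of mass $r>0$ gives a product measure $\Lambda=(s\pi)\otimes\nu\le J$. Each marginal of $\Lambda$ is at most $\pi$, and their product is $r\Lambda$. Hence
$$r=\Lambda(E^c)+\Lambda(E)\le J(E^c)+(\pi\otimes\pi)(E)/r,$$
which gives the bound on $r$. The other bound follows from $\delta(H)=\|J-\pi\otimes\pi\|_{\rm TV}$. ∎

The next lemma is a quantitative form of the classical construction of small sets (see Nummelin 1984, chap. 2).

**Lemma A.2.** Let $\mu$ be a probability measure. Suppose that sub-Markov kernels $K_1,K_2,K_3$ satisfy $K_i(x,dy)\ge k_i(x,y)\mu(dy)$ for $\mu$-almost all $x$, where $0\le k_i\le1$ and $\iint(1-k_i)\,d\mu\,d\mu\le\varepsilon$. Then $K_1K_2K_3$ has an atom whose mass, computed under $\mu$, is at least $1-5\sqrt\varepsilon$.

*Proof.* We may assume that $\varepsilon<1/25$. Put $e_1(x)=\int(1-k_1(x,z))\mu(dz)$ and $e_3(y)=\int(1-k_3(z,y))\mu(dz)$. Integrating $k_1k_2k_3\ge1-\sum_i(1-k_i)$ over the two intermediate states gives
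$$K_1K_2K_3(x,dy)\ge\{1-e_1(x)-\varepsilon-e_3(y)\}_+\,\mu(dy)$$
for almost all $x$. The sets $\{e_1\le\sqrt\varepsilon\}$ and $\{e_3\le\sqrt\varepsilon\}$ each have measure at least $1-\sqrt\varepsilon$. Restricting to them gives mass at least $(1-3\sqrt\varepsilon)(1-\sqrt\varepsilon)^2$. ∎

A Markov kernel $K$ meets the hypothesis with $\varepsilon=\int\|K(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)$. Deleting paths of total probability $\varepsilon'$ increases the required $\varepsilon$ by at most $\varepsilon'$.

### Proof of Theorem 1

We use the overlap of $\pi$ with its translates, which also underlies the autocorrelation bounds of Fill and Janson (2026):
$$\int\min\{\pi(\mathbf x),\pi(\mathbf x+\mathbf z)\}\,d\mathbf x=2\Phi(-|\mathbf z|/2)\le e^{-|\mathbf z|^2/8}.\tag{A.1}$$

Condition on the schedule and on the unordered pairs $\{\mathbf Z_t,-\mathbf Z_t\}$ of proposed increments. Each step is then a Metropolis step with a symmetric two-point proposal, so $\mathbf X_0$ and $\mathbf X_n$ still have law $\pi$. Their difference takes at most $3^n$ values, and the probability of any value $\mathbf z$ is bounded by (A.1).

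For $E=\{|\mathbf x-\mathbf y|^2<m\}$, this gives $J(E^c)\le3^ne^{-m/8}\le e^{-m/25}$. Chernoff's bound gives
$$(\pi\otimes\pi)(E)=\Pr[\chi^2_m<m/2]\le(\sqrt e/2)^{m/2}\le e^{-2m/25}.$$
Now apply Lemma A.1. ∎

### Estimates for the Isotropic Sampler

**Lemma A.3.** Consider one step of $P$ from $\mathbf x$, where $|\mathbf x|=u\sqrt m$, and put $\epsilon=|u-1|+m^{-1/2}$.

a. The acceptance probability is $2\Phi(-\ell/2)+O(\epsilon)$.

b. The mean increment differs from $-g\mathbf x/m$ by a vector of norm $O(\epsilon m^{-1/2})$.

c. There is a decreasing function $B$ on a fixed compact neighborhood $I$ of 1 such that, uniformly for $u\in I$, the increment $\Delta$ of the squared norm satisfies $\mathbb E\Delta=B(u)+O(1/m)$ and $\mathbb Ee^{2|\Delta|}\le C$. For each fixed $d$ and all large $m$, the law of $\Delta$ dominates $c_d$ times Lebesgue measure on $[-d,d]$, where $c_d>0$.

*Proof.* Write the proposed increment as $\ell\mathbf G/\sqrt m$, with $G_1$ the component along $\mathbf x$. The proposed change in squared norm is
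$$\xi=2\ell uG_1+\ell^2|\mathbf G|^2/m.$$
It is accepted with probability $\alpha(\xi)=\min(1,e^{-\xi/2})$. The function $\alpha$ is Lipschitz, and $\xi$ is within $O(\epsilon)$ of $\xi_*=2\ell G_1+\ell^2$ in $L^2$. Parts a and b follow from symmetry about the direction of $\mathbf x$ and the Gaussian integrals
$$\mathbb E\alpha(\xi_*)=2\Phi(-\ell/2),\qquad\mathbb E[G_1\alpha(\xi_*)]=-\ell\Phi(-\ell/2).$$

For part c, let $\psi(z)=z\alpha(z)$ and $B(u)=\mathbb E\psi(2\ell uG_1+\ell^2)$. The derivative $\psi'$ is bounded and Lipschitz. The variable $|\mathbf G|^2/m-1$ has second moment $2/m$, and its conditional mean given $G_1$ is $(G_1^2-1)/m$. Taylor expansion therefore gives $\mathbb E\Delta=B(u)+O(1/m)$.

Integration by parts gives $B'(1)=4\ell^2\,\mathbb E\psi''(\xi_*)$, a positive multiple of
$$\int_0^\infty(z/4-1)e^{-z/4}e^{-z^2/(8\ell^2)}\,dz.$$
Without its last factor the integral is zero. That factor is strictly decreasing, so $B'(1)<0$ and $B$ decreases near 1.

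The exponential moment bound follows from $|\Delta|\le|\xi|$. Finally, condition on $\sum_{j\ge2}G_j^2$, which is at most $2m$ with probability at least $1/2$. On that event, as $G_1$ ranges over a suitable fixed bounded interval, $\xi$ increases with bounded derivative and covers $[-d,d]$. Since $\alpha\ge e^{-d/2}$ on $[-d,d]$, the density bound follows. ∎

Write $\mathbf X_t=R_t\mathbf U_t$ in polar coordinates. Under $P$, the radii form a Markov chain. Let $\mu$ be its stationary law.

**Lemma A.4.** For $m\le n\le m^{3/2}$, the law of $(R_0,R_n)$ is within $C\sqrt{m/n}$ of $\mu\otimes\mu$ in total variation.

*Proof.* Start two radial chains independently from $\mu$, and let $D_t$ be the difference of their squares. Couple their next steps maximally when $|D_t|\le d_0$, and independently otherwise. The constant $d_0$ is chosen below. Put $L=\sqrt n$ and
$$f(x)=1-e^{-x}+\int_0^x\left(1-\frac y{2L}\right)_+dy,\qquad x\in\mathbb R.$$
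This function is increasing and concave, with $f(0)=0$, $f(L)\ge3L/4$, and $f'\le2$ on $[0,\infty)$. For $y<0$ we have $f(|y|)-f(y)\le Ce^{|y|}$.

Suppose that both radii lie in $\sqrt m\,I$ and that $D_t=d\in(d_0,L]$; the negative case is symmetric. By Lemma A.3c, the increment $\Gamma$ of $D$ satisfies
$$\mathbb E\Gamma\le C/m,\qquad\mathbb E[\Gamma^2;|\Gamma|\le1]\ge c,\qquad\mathbb Ee^{2|\Gamma|}\le C.$$
Use concavity, together with $-f''\ge e^{-d-1}+1/(2L)$ on $[d-1,d+1]$. This gives
$$\mathbb Ef(|d+\Gamma|)-f(d)\le C/m-c(e^{-d}+1/L)+Ce^{-2d},$$
where the last term accounts for the event $d+\Gamma<0$. Since $L\le m^{3/4}$, we can fix $d_0$ so that the right side is at most $-c/(2L)$.

If instead $0<|D_t|\le d_0$, the chains meet at the next step with probability bounded below, and the expected increase of $f(|D|)$ is bounded above. Hence, for a large constant $K$, the process
$$V_t=f(|D_t|)+K1(D_t\ne0)$$
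has drift at most $-c/L$ before time $\tau$. Here $\tau$ is the first time that $D=0$, or $|D|>L$, or a radius leaves $\sqrt m\,I$.

Since $\mathbb EV_0\le C\sqrt m$, optional stopping gives
$$\Pr[\tau>n]\le CL\sqrt m/n,\qquad\Pr[\tau\le n,\ |D_\tau|>L]\le C\sqrt m/L.$$
By stationarity, a radius leaves $\sqrt m\,I$ by time $n$ with probability at most $Cne^{-cm}$. So the chains have met by time $n$ except with probability $C\sqrt{m/n}$. The second chain at time $n$ has law $\mu$ and is independent of $R_0$, which proves the lemma. ∎

We next describe the directions. Let $\omega$ be the uniform law on the unit sphere, and put $\beta=m/2-1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$, and let $\phi_k$ be the corresponding Gegenbauer polynomial, normalized by $\phi_k(1)=1$. We use these standard facts (see, e.g., Dai and Xu 2013):

- $d_k=\binom{m+k-1}{k}-\binom{m+k-3}{k-2}$, so $\sum_kd_kz^k\le(1-z)^{-m}$ for $0\le z<1$.
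- $\phi_k(w)=\mathbb E(w+i\sqrt{1-w^2}\,V)^k$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Hence $|\phi_k(w)|\le1$ and $|\phi_k(w)-w^k|\le k/\sqrt{m-1}$.
- The polynomials $\bar\phi_k=\sqrt{d_k}\,\phi_k$ are orthonormal for a coordinate of $\omega$, and
$$w\bar\phi_k=a_{k+1}\bar\phi_{k+1}+a_k\bar\phi_{k-1},\qquad4a_k^2=1-\frac{\beta(\beta-1)}{(k+\beta)(k+\beta-1)}.\tag{A.2}$$

Acceptance depends only on the radii. Therefore, given $R_0,\dots,R_n$, the directions form a Markov chain started from $\omega$. At a rejection the direction is unchanged. At an acceptance it moves with density proportional to $\exp(\kappa_t\mathbf U_{t-1}\cdot\mathbf u)$, where $\kappa_t=mR_{t-1}R_t/\ell^2$.

By the Funk–Hecke formula, this move multiplies harmonics of degree $k$ by the modified Bessel ratio $I_{\beta+k}(\kappa_t)/I_\beta(\kappa_t)$. Let $\lambda_k$ be the product of these ratios over accepted steps, and put $\rho=\lambda_1$. If some step is accepted, the conditional density of $\mathbf U_n$ relative to $\omega$ is $h(\mathbf U_0\cdot\mathbf u)$, where
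$$h(w)=\sum_{k\ge0}d_k\lambda_k\phi_k(w).$$
If no step is accepted, set $h=0$.

**Lemma A.5.**

a. $\rho^{\,k+k(k+1)/(2\beta)}\le\lambda_k\le\rho^k$.

b. Uniformly for $n\le2m\log m/g$, we have $|\log\rho+gn/m|\le m^{-2/5}$ with probability $1-O(1/m)$.

c. The function $h$ is nondecreasing, and so $h\le2$ on $[-1,0]$.

d. If $m^{-3}\le\rho\le(\log m)/(20m)$, then $\sup_{|w|\le1}|h(w)-e^{m\rho w}|\le m^{-1/3}$.

*Proof.* The bounds of Amos (1974) state that, for $b\ge0$ and $\kappa>0$,
$$\operatorname{arsinh}\frac b\kappa\le-\log\frac{I_{b+1}(\kappa)}{I_b(\kappa)}\le\operatorname{arsinh}\frac{b+1}\kappa.\tag{A.3}$$
By concavity of arsinh, the middle expression at $b=\beta+j$ lies between 1 and $1+(j+1)/\beta$ times its value at $b=\beta$. Summing over $0\le j<k$ and over accepted steps proves part a.

With probability $1-O(1/m)$, all the radii are within $\log m$ of $\sqrt m$. On this event, (A.3) shows that each acceptance contributes
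$$\frac{\ell^2}{2m}\{1+O(m^{-1/2}\log m)\}$$
to $-\log\rho$. By Lemma A.3a and Azuma's inequality, the number of acceptances is $2n\Phi(-\ell/2)+O(\sqrt m\log^2m)$ with probability $1-O(1/m)$. This proves part b.

For part c, it suffices to show that composing densities $h_1(\mathbf e\cdot\mathbf u)$ and $h_2(\mathbf u\cdot\mathbf v)$ preserves monotonicity. Suppose that $\mathbf e\cdot\mathbf v>\mathbf e\cdot\mathbf v'$, and let $S$ be the reflection exchanging $\mathbf v$ and $\mathbf v'$. The composed density at $\mathbf v$ exceeds that at $\mathbf v'$ by
$$\int_{\mathbf u\cdot\mathbf v>\mathbf u\cdot\mathbf v'}\{h_1(\mathbf e\cdot\mathbf u)-h_1(\mathbf e\cdot S\mathbf u)\}\{h_2(\mathbf u\cdot\mathbf v)-h_2(\mathbf u\cdot\mathbf v')\}\,\omega(d\mathbf u),$$
and both factors are nonnegative.

For part d, when $k\le\log m$, part a gives
$$d_k\lambda_k=\frac{(m\rho)^k}{k!}\{1+O(m^{-1}\log^3m)\}.$$
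These terms of $h$ thus differ from those of the exponential series by $O(e^{m\rho}m^{-1/2}\log m)$ in total. The remaining terms of either series have absolute sum at most $m^{-1}(1-e\rho)^{-m}\le m^{-1}e^{3m\rho}$. Both errors are $o(m^{-1/3})$. ∎

### Proof of Theorem 2

Put $a=me^{-gn/m}$. First suppose that
$$1/m\le a\le(\log m)/25,\tag{A.4}$$
so that $n$ is of order $m\log m$.

*Upper bound.* Take an atom $(s,\nu)$ of positive mass. Since $\pi(s)\nu\le\pi$, the measure $\nu$ has a density $t$ relative to $\pi$.

Let $j(y,y')$ be the density of $(R_0,R_n)$ off the diagonal, relative to $\mu\otimes\mu$. Let $\bar h=\mathbb E[h\mid R_0=y,R_n=y']$. For almost every $(y,y')$, the functions $F(\mathbf u)=s(y\mathbf u)$ and $\tilde F(\mathbf v)=t(y'\mathbf v)$ satisfy
$$F(\mathbf u)\tilde F(\mathbf v)\le j(y,y')\,\bar h(\mathbf u\cdot\mathbf v)\quad\text{almost everywhere}.\tag{A.5}$$

Choose $\theta$ with $\omega(F>\theta)\le1/m\le\omega(F\ge\theta)$, and choose $\tilde\theta$ likewise for $\tilde F$. By concentration on the sphere (Ledoux 2001), two closed sets of measure at least $1/m$ are within distance $C\sqrt{(\log m)/m}$. Apply this to the supports of $\omega$ restricted to $\{F\ge\theta\}$ and to $-\{\tilde F\ge\tilde\theta\}$. We obtain a set of pairs of positive measure on which
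$$F(\mathbf u)\ge\theta,\qquad\tilde F(\mathbf v)\ge\tilde\theta,\qquad\mathbf u\cdot\mathbf v<w_0:=-1+m^{-1/2}.$$
As $\bar h$ is nondecreasing, $\theta\tilde\theta\le j(y,y')\bar h(w_0)$.

By (A.5), the region where $F>\theta$ or $\tilde F>\tilde\theta$ contributes at most $2j(y,y')/m$ to $\omega(F)\omega(\tilde F)$. The remaining region contributes at most $\theta\tilde\theta$. Integrating over the radii and using Lemma A.5b–d gives
$$r(P^n)\le\mathbb Eh(w_0)+2/m\le e^{-a}+Cm^{-1/3}.\tag{A.6}$$

*Lower bound.* Divide the $n$ steps into three nearly equal segments. In each segment, retain only radial paths satisfying the event in Lemma A.5b. By Lemmas A.4 and A.2, the product of the three resulting sub-Markov radial kernels has an atom of mass $1-o(1)$.

On every retained path, $|\log\rho+gn/m|\le3m^{-2/5}$. Lemma A.5d then gives $h\ge e^{-a}-o(1)$ everywhere. Combining the radial atom with a uniform final direction shows that $r(P^n)\ge e^{-a}-o(1)$, uniformly under (A.4).

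*Other lags.* The rate $r(P^n)$ is nondecreasing in $n$, because an atom $(s,\nu)$ for $P^n$ gives an atom $(s,\nu P)$ for $P^{n+1}$. Comparison with the ends of the range (A.4) proves (1).

The same comparison, with (A.6), gives $r(P^n)\le Cm^{-1/25}$ whenever $a>(\log m)/25$. Hence $n/r(P^n)\ge cm^{26/25}$ for $m/20<n\le(1-\varepsilon)m\log m/g$. Theorem 1 handles smaller lags. For larger lags $n/r(P^n)\ge n$, and $r(P^n)\to1$ at $n=\lceil(1+\varepsilon)m\log m/g\rceil$. This proves (2).

Finally, take $n=\lceil(\frac12+\varepsilon)m\log m/g\rceil$ with $\varepsilon<1$. By Lemma A.5b, $m\rho^2\to0$ in probability. The conditional $\chi^2$ divergence of $\mathbf U_n$ from $\omega$ is at most
$$\sum_{k\ge1}d_k\rho^{2k}\le(1-\rho^2)^{-m}-1,$$
which therefore tends to 0 in probability. With Lemma A.4, this gives $\delta(P^n)\to0$. Since $\delta(P^n)$ is nonincreasing in $n$, the last assertion follows. ∎

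### Proof of Theorem 3

By Theorem 1, we may assume that $m/20<n\le m\log m$. Work in the diagonalizing basis, and let
$$E=\Big\{(\mathbf x,\mathbf y):\sum_j\operatorname{sign}(x_jy_j)\ge m^{3/4}\Big\}.$$
Hoeffding's inequality gives $(\pi\otimes\pi)(E)\le e^{-\sqrt m/2}$. By Lemma A.1, it suffices to prove that
$$J(E^c)\le\frac{288\,n}{m\log m}+O(m^{-1/2}).\tag{A.7}$$
By conditioning, we may take the schedule to be deterministic.

For a step with variances $\sigma_j^2$, put $v_j=\min(\sigma_j^2,1)$ and $L=\sum_jv_j$. We suppress the time index on quantities attached to a step. By (A.1), the stationary acceptance probability is at most
$$\prod_j(1+\sigma_j^2/4)^{-1/2}\le e^{-L/10}.$$
Deleting all steps with $L>40\log m$ changes $J$ by at most $nm^{-4}$, and steps with $L=0$ do nothing. We therefore assume that $0<L\le40\log m$ at each of at most $n$ steps.

*Surviving coordinates.* Given a proposal $\mathbf y$ from $\mathbf x$, independently mark each coordinate having $\sigma_j>0$ with probability $\min\{1,e^{-2x_jy_j/\sigma_j^2}\}$. The subdensity of a marked $y_j$ is proportional to $\exp\{-(|x_j|+|y_j|)^2/(2\sigma_j^2)\}$, which is even in $y_j$.

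Call a coordinate *alive* until it is marked in an accepted proposal. A living coordinate retains its initial sign. Reflecting a dead coordinate from its time of death onward preserves the law of the process. Thus, given $\mathbf X_0$ and the set of survivors, the final signs of the dead coordinates are independent and fair. If the number $N$ of survivors is at least $2m^{3/4}$, then $E$ fails with conditional probability at most $e^{-\sqrt m/2}$. It remains to bound $N$ from below.

*One-step bounds.* Let $b(\mathbf x)$ be the rejection probability. Let $K_j$ be the part of the kernel in which the proposal is accepted and $j$ is unmarked. The marking probability is symmetric in $\mathbf x$ and $\mathbf y$, so $K_j$ is reversible with respect to $\pi$. Define $\gamma_j(\mathbf x)$ by
$$\int K_j(\mathbf x,d\mathbf y)|y_j|=(1-b-\gamma_j)|x_j|.\tag{A.8}$$

Accepted marked proposals have mean zero in coordinate $j$, so the mean increment of that coordinate is $-\gamma_jx_j$. Gaussian integration by parts, with $\mathbf y=\mathbf x+\mathbf Z$, gives
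$$\gamma_jx_j=\sigma_j^2\,\mathbb E\left[y_j\,e^{(|\mathbf x|^2-|\mathbf y|^2)/2}\,1(|\mathbf y|>|\mathbf x|)\right].$$
The factor multiplying $y_j$ is even in $y_j$ and lies in $[0,1]$. Pairing $y_j$ with $-y_j$ shows that the expectation lies between 0 and $x_j$. Together with (A.8), this gives $0\le\gamma_j\le v_j$.

Considering proposals with $\mathbf x\cdot\mathbf Z\ge0$ gives
$$b\ge\tfrac12\mathbb E(1-e^{-|\mathbf Z|^2/2})\ge\tfrac12\{1-(1+L)^{-1/2}\}\ge\frac L{4+4L}.$$
Consequently,
$$\gamma_j/b\le8,\qquad\sum_j\gamma_j/b\le4+4L.\tag{A.9}$$
Moreover, stationarity and (A.1) give
$$\sum_j\mathbb E_\pi[x_j^2\gamma_j]=\tfrac12\mathbb E|\mathbf X_t-\mathbf X_{t-1}|^2=\mathbb E\,g(|\mathbf Z|)<1.\tag{A.10}$$

*A weighted count.* We use size biasing and truncation, in the manner of Lyons, Pemantle, and Peres (1995). Let $Y_j(t)$ equal $|X_{tj}|$ if $j$ is alive, and 0 otherwise. Let $W_j(t)$ be the product of $1+\gamma_j/b$ over the rejected steps up to time $t$. By (A.8),
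$$M_j(t)=|X_{0j}|\,Y_j(t)\,W_j(t)$$
is a martingale.

We claim that, for every nonnegative function $F$,
$$\mathbb E[M_j(t)F(\mathbf X_t)]=\mathbb E_\pi[x_j^2F(\mathbf x)].\tag{A.11}$$
This holds at $t=0$. If it holds at $t-1$, then the left side at $t$ equals
$$\iint\pi(d\mathbf x)K_j(\mathbf x,d\mathbf y)|x_jy_j|F(\mathbf y)+\mathbb E_\pi[x_j^2(b+\gamma_j)F].$$
By reversibility and (A.8), the first term is $\mathbb E_\pi[x_j^2(1-b-\gamma_j)F]$. This proves the claim.

The martingale property and (A.9)–(A.11) now give
$$\sum_j\mathbb E[M_j(n)\log W_j(n)]
=\sum_{t,j}\mathbb E_\pi\left[x_j^2(b+\gamma_j)\log(1+\gamma_j/b)\right]\le9n.$$
Let $\tau_j$ be the first time that $W_j>m^{1/8}$. Since $W_j$ is nondecreasing and at least 1,
$$\sum_j\mathbb E[M_j(\tau_j);\tau_j\le n]=\sum_j\mathbb E[M_j(n);\tau_j\le n]\le\frac{72\,n}{\log m}.\tag{A.12}$$

*Concentration.* The martingale $M(t)=\sum_jM_j(t\wedge\tau_j)$ starts at $|\mathbf X_0|^2$. Put $Q=\max_{t\le n,\,j}|X_{tj}|$. By stationarity, $\mathbb EQ^4=O(\log^2m)$ and $\Pr[Q>\log m]=O(1/m)$. The increment of $M$ at time $t$ is
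$$\sum_jc_j\left\{Y_j(t)-Y_j(t-1)+Y_j(t-1)\frac{\gamma_j}{b}1(\text{rejection})\right\},$$
where the $c_j$ are predictable and $0\le c_j\le m^{1/8}Q$.

The rejection terms, and the terms from the at most $L$ coordinates with $\sigma_j>1$, have total absolute value at most $(4+5L)m^{1/8}Q^2$. What remains is the acceptance indicator times $\sum c_j\zeta_j$. This sum is over living coordinates with $\sigma_j\le1$, and
$$\zeta_j=|y_j|\,1(j\text{ unmarked})-|x_j|.$$
Given the past, the $\zeta_j$ are independent, with mean zero and variance at most $\sigma_j^2$. This part therefore has second moment at most $Lm^{1/4}\mathbb EQ^2$.

It follows that $\operatorname{var}M(n)=O(m^{5/4}\log^5m)$. So $M(n)\ge m/2$ except with probability $O(m^{-1/2})$. By (A.12), the stopped coordinates contribute more than $m/4$ with probability at most $288n/(m\log m)$.

Outside these events, and when $Q\le\log m$, the unstopped survivors contribute at least $m/4$. Each contributes at most $m^{1/8}\log^2m$. Thus
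$$N\ge\frac{m^{7/8}}{4\log^2m}\ge2m^{3/4},$$
which proves (A.7). ∎

### Proof of Theorem 4

*The inner product.* Condition on the basis, and write $n_1=3n_0$. During block $i$, the component $\Pi_i\mathbf X$ follows the $p$-dimensional isotropic sampler, and the complementary component is fixed. Lemma A.3b and stationarity give
$$\mathbf X_t=A_t\mathbf X_{t-1}+\boldsymbol\varepsilon_t+\boldsymbol\eta_t,\qquad A_t=\mathbf I-(g/p)\Pi_i.$$
Here $\mathbb E|\boldsymbol\varepsilon_t|^2=O(m^{-2})$, and the $\boldsymbol\eta_t$ are martingale differences with conditional covariance at most $(\ell^2/p)\mathbf I$.

Put $A=A_{n_1}\cdots A_1$ and $B_t=A_{n_1}\cdots A_{t+1}$. These matrices are nonrandom contractions, and
$$\mathbf X_0\cdot\mathbf X_{n_1}=\mathbf X_0\cdot A\mathbf X_0+\sum_{t\le n_1}\mathbf X_0\cdot B_t\boldsymbol\varepsilon_t+\sum_{t\le n_1}\mathbf X_0\cdot B_t\boldsymbol\eta_t.$$
Since $(1-g/p)^{n_0}=5-2\sqrt6+O(1/m)$, equation (3) gives $\operatorname{tr}A=O(1)$. The first term thus has mean $O(1)$ and variance at most $2m$. The second has $L^1$ norm $O(\sqrt m)$ by the Cauchy–Schwarz inequality. The third is a martingale with variance $O(m)$.

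Hence $\mathbb E|\mathbf X_0\cdot\mathbf X_{n_1}|\le C\sqrt m$. Both radii concentrate near $\sqrt m$, so $w=\mathbf U_0\cdot\mathbf U_{n_1}$ satisfies
$$\Pr[\sqrt m\,|w|>T]\le C/T+o(1).\tag{A.13}$$

*The directions.* Now average over the basis. The law of $(\mathbf X_0,\mathbf X_{n_1})$ becomes invariant under simultaneous orthogonal transformations. Let $n=n_1+Tm$, and condition on $R_0$, $w$, and $R_{n_1},\dots,R_n$. The radii after time $n_1$ depend on the earlier path only through $R_{n_1}$. So, conditionally, $\mathbf U_0$ is uniform and, given $\mathbf U_0$, the direction $\mathbf U_{n_1}$ is uniform on $\{\mathbf u:\mathbf u\cdot\mathbf U_0=w\}$.

Averaging over this subsphere multiplies harmonics of degree $k$ by $\phi_k(w)$. Let $\lambda_k$ and $\rho$ refer to the final $Tm$ steps. Given also $\mathbf U_0$, the conditional $\chi^2$ divergence of $\mathbf U_n$ from $\omega$ is then
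$$\sum_{k\ge1}\bar\phi_k(w)^2\lambda_k^2.$$

In (A.2), $a_k$ is increasing and $a_1=m^{-1/2}$. Therefore $|\bar\phi_{k+1}|\le\sqrt m\,|w|\,|\bar\phi_k|+|\bar\phi_{k-1}|$, and induction gives
$$|\bar\phi_k(w)|\le(1+\sqrt m\,|w|)^k.$$
By (A.13) and Lemma A.5a and b, outside an event of probability $C/T+o(1)$ the divergence is at most
$$\sum_{k\ge1}\{2(1+T)e^{-gT}\}^{2k}.$$
This is at most $1/T$ for large $T$. Smaller values of $T$ are covered by enlarging $C$ in the theorem. Thus $J$ is within $CT^{-1/2}+o(1)$ of the law having the same pair of radii and independent uniform directions.

*The radii.* Since $R_0$ and $R_n$ are conditionally independent given $R_{n_1}$, the law of $(R_0,R_n)$ is no farther from $\mu\otimes\mu$ than that of $(R_{n_1},R_n)$. By Lemma A.4, this distance is at most $CT^{-1/2}$.

Therefore $\delta(H_T)\le CT^{-1/2}+o(1)$. Lemma A.2, applied with reference measure $\pi$, gives $r(H_T^3)\ge1-CT^{-1/4}-o(1)$. ∎
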